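# AVERAGE COST CONTROL OF TIME-VARYING STOCHASTIC SYSTEMS WITH A NON-ERGODIC LIMIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov control processes whose transition law changes at every step and whose limit may have several ergodic classes. The Borel state space is split into finitely many modes. Each mode is either a single state or a set on which the limiting dynamics is uniformly geometrically ergodic. The probabilities of changing mode are asymptotic to non-oscillating (o-minimal) functions of an arbitrary sequence $\varepsilon_n\downarrow0$. In an ergodic mode they tend to zero, and they depend on the state and the control through bounded factors only. Under Lyapunov and continuity hypotheses that allow unbounded costs, we determine the optimal *expected average cost* (EAC) of the time-varying system. It is governed by a vanishing discount limit in which the discount rates approach the threshold of summability. It can differ both from the optimal cost of the limiting system and from the limit of the optimal costs of the frozen systems. When the single states have finitely many actions, a stationary policy is asymptotically optimal as the starting time grows. A series condition gives the corresponding result for the *sample path average cost* (SPAC).

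**1. Introduction.** This paper deals with average cost (AC) problems for time-varying control systems such as

$$x_{n+1}=G_n(x_n,a_n)+\xi_n\qquad(n=0,1,\ldots),\tag{1}$$

where the disturbances $\xi_n$ are i.i.d. and $G_n\to G_\infty$. More generally, let $Q_n$ be the transition law at time $n$. There are three control problems to consider: the *frozen* model $\mathcal M_n$, which uses $Q_n$ forever, the *limiting* model $\mathcal M_\infty$, and the *time-varying* model $\mathcal M$ itself. Hilgert and Hernández-Lerma [15], motivated by (1) and by biotechnological processes, studied the optimal average costs $\varrho_n$ and $\varrho_\infty$ of the first two. They assumed ergodicity uniformly in $n$. We study the third problem, and we allow ergodicity to be lost in the limit.

This happens when a process has several regimes, such as a healthy and a contaminated culture, and changes of regime become rarer with time. Then neither $\varrho_n$ nor $\varrho_\infty$ need be relevant. For example, suppose that in a working state the action $a\in[1,3]$ costs $a$ and causes a permanent failure with probability $\varepsilon_n^a$. The failed state costs $4$ per stage. For $\varepsilon_n=(n+2)^{-1/p}$ with $1<p<3$, we have $\varrho_n=4$ and $\varrho_\infty=1$ in the working state. The optimal cost of $\mathcal M$, however, tends to $p$ as the starting time grows.

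Our main result, Theorem 4, identifies the correct limit $\varrho^*$ for the class of systems described in the abstract. Let $V_n^\alpha$ be the optimal $\alpha$-discounted cost of $\mathcal M_n$. In a sense made precise in §3,

$$\varrho^*=\lim_{\lambda\downarrow}\ \lim_{n\to\infty}(1-\alpha_n)V_n^{\alpha_n},\qquad \alpha_n=\frac1{1+\lambda(\varepsilon_n)},\tag{2}$$

where $\lambda$ decreases through the non-oscillating functions with $\sum_n\lambda(\varepsilon_n)=\infty$. Thus the limits $n\to\infty$ and $\alpha\uparrow1$ must be taken together. The theorem also gives a spanning forest formula for $\varrho^*$, the optimal cost from every starting time, and nearly optimal policies that eventually depend on time only through $\varepsilon_n$. It requires no communication between modes, no aperiodicity of the transitions between them, and no condition on the speed at which $\varepsilon_n$ decreases.

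Earlier work falls into three groups. For nonhomogeneous control processes on general spaces, the recent results of Zheng and Guo [24] and Stettner [20] rest on ergodicity conditions, as do the robustness results of [16]. Wachs, Schochetman and Smith [22] use a reachability condition. Cao [6] gives optimality conditions for nonhomogeneous chains, including multi-class ones. In the theory of singularly perturbed control [2, 3] and of metastability [11], ergodicity does degenerate, but the small parameter stays fixed while the process runs. Finally, a parameter that decreases with time is the subject of simulated annealing, where there is no control. The closest results there are the series criteria of Hajek [13] and Tsitsiklis [21]; see also [1], and [9, 12] for laws of large numbers. Theorem 4 is a counterpart of those criteria for optimal control. To our knowledge it is new even for finitely many states and actions. Its assertions about policies are time-varying analogues of theorems of Blackwell [4] and Feinberg [10].

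Several ideas in the proofs come from elsewhere. Bounded variation of discounted values is the basic tool of Mertens and Neyman [18], and it is derived from o-minimality in [5]. We use the forest identity of Chebotarev and Agaev [7] and the perturbed test function method [17]. Lemma 10 is related to Solan's theorem [19] that discounted values are stable under small relative errors in the transition probabilities.

Section 2 sets up the models and criteria. Section 3 contains the hypotheses, Theorem 4 and its sample path version, Corollary 8. The proofs occupy §4.

**2. Markov control models.** Let $\mathbf X$ and $\mathbf A$ be Borel spaces. The admissible action sets $A(x)\subset\mathbf A$ are nonempty and compact, and $\mathbf K=\{(x,a):a\in A(x)\}$ is a Borel set. Given a measurable cost $c:\mathbf K\to[0,\infty)$ and transition laws $Q_n$, the frozen models are

$$\mathcal M_n=(\mathbf X,\mathbf A,\{A(x)\},Q_n,c)\qquad(n=0,1,\ldots).\tag{3}$$

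In the time-varying model $\mathcal M$, the state $x_{n+1}$ has conditional law $Q_n(\cdot\,|\,x_n,a_n)$. Policies may be randomized and history-dependent, but *stationary* policies are deterministic. We write $E^\pi_{t,x}$ for expectation when $\mathcal M$ starts from $x$ at time $t$, and $\mathcal F_n$ for the history up to $x_n$. We also put $c_n=c(x_n,a_n)$ and $Q_nu(x,a)=\int u(y)\,Q_n(dy\,|\,x,a)$.

*AC criteria.* With $S_N=N^{-1}\sum_{n=t}^{N-1}c_n$, the SPAC, the EAC and the optimal EAC are

$$J^0=\limsup_{N\to\infty}S_N,\qquad J_t(\pi,x)=\limsup_{N\to\infty}E^\pi_{t,x}S_N,\qquad J_t^*(x)=\inf_\pi J_t(\pi,x).\tag{4}$$

*Rates.* Fix a nonincreasing sequence $\varepsilon_n\in(0,1]$ tending to $0$, called the *schedule*. Fix also an o-minimal structure on the real field, and call its sets and functions *definable*. The reader may take the real exponential field [23], in which all functions built from constants, arithmetic operations, $\exp$ and $\log$ are definable. We use the following facts from [8].

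- First-order formulas in definable data describe definable sets.
- A definable family of nonempty sets has a definable selector.
- A definable function of $\varepsilon>0$ is monotone near $0$.
- Definable subsets of the plane admit cell decompositions.

Relations between definable functions of $\varepsilon$ are understood to hold for all small $\varepsilon$. For a bounded definable $u$, put $u_n=u(\varepsilon_n)$ and $\bar u=\lim_n u_n$. By monotonicity, $\sum_n|u_{n+1}-u_n|<\infty$.

A *rate* is a bounded definable function $\lambda(\varepsilon)\ge0$. It is *divergent* if $\sum_n\lambda_n=\infty$, and *summable* otherwise. Rates are totally ordered. We write $\lim_{\lambda\downarrow}$ for the limit of a net along decreasing divergent rates, and $\lim_{\nu\uparrow}$ for the limit along increasing summable rates. If $\nu$ is summable and $\lambda'$ is divergent, then

$$\overline{\nu/\lambda'}=0,\qquad \lim_{\lambda\downarrow}\overline{\lambda/\lambda'}=0.\tag{5}$$

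The first equality holds because the ratio is eventually monotone. The second holds because positive multiples of $\lambda'$ are divergent.

**3. Main results.** Let $\mathbf X$ be partitioned into nonempty Borel sets $\mathbf X_1,\ldots,\mathbf X_m$, called *modes*. A vector in $\mathbb R^m$ is identified with a function on $\mathbf X$ that is constant on each mode. Our first hypothesis is a Lyapunov condition.

ASSUMPTION 1. The cost is lower semicontinuous (l.s.c.) in $a$. There are a measurable function $w\ge1$ and constants $\bar c$, $b\ge1$ and $\beta\in(0,1)$ such that $c^2\le\bar c\,w$ and, for all $n$, $x\in\mathbf X_i$, $a\in A(x)$ and $j\ne i$,

$$\int_{\mathbf X_i}w(y)\,Q_n(dy|x,a)\le\beta w(x)+b,\qquad \int_{\mathbf X_j}w(y)\,Q_n(dy|x,a)\le b\,Q_n(\mathbf X_j|x,a).\tag{6}$$

Put $\|u\|_w=\sup_x|u(x)|/w(x)$, and let $\mathbf F_i$ be the set of stationary policies on $\mathbf X_i$. The next two hypotheses describe the motion within modes and between them.

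ASSUMPTION 2. Each mode is either a *point mode*, consisting of one state, or an *ergodic mode*. An ergodic mode $\mathbf X_i$ carries a transition law $Q_\infty$, concentrated on $\mathbf X_i$, with the following properties.

(a) $Q_\infty(B|x,\cdot)$ is continuous for every $x\in\mathbf X_i$ and Borel set $B$.

(b) There are $R_0$ and $\theta\in(0,1)$ such that each $\varphi\in\mathbf F_i$ has an invariant probability measure $\mu_\varphi$ with

$$\Big|\int u(y)\,Q_\infty^t(dy|x,\varphi)-\mu_\varphi(u)\Big|\le R_0\theta^t\|u\|_w\,w(x)\tag{7}$$

for all $t\ge0$, $x\in\mathbf X_i$ and measurable $u$ with $\|u\|_w<\infty$.

(c) For every $T$, $Q_n(\cdot|x,a)\to Q_\infty(\cdot|x,a)$ in total variation, uniformly over $a\in A(x)$ and $x\in\mathbf X_i$ with $w(x)\le T$.

ASSUMPTION 3. For $j\ne i$, uniformly in $x\in\mathbf X_i$ and $a\in A(x)$,

$$Q_n(\mathbf X_j|x,a)=(1+o(1))\,q_j(\varepsilon_n,x,a),\tag{8}$$

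where $q_j$ is bounded, nonnegative, and of the following form.

(a) At a point mode $\{x\}$, the set $A(x)$ is a compact definable subset of a Euclidean space. The functions $c(x,\cdot)$ and $q_j(\cdot,x,\cdot)$ are definable, and are continuous in $a$.

(b) On an ergodic mode, $q_j(\varepsilon,x,a)=r_{ij}(\varepsilon)k_j(x,a)$. Here $r_{ij}$ is a rate, possibly zero, with $\bar r_{ij}=0$. The function $k_j$ is measurable, continuous in $a$, and lies between two positive constants.

No monotonicity or summability is required of the error term in (8).

NOTATION. At a point mode $i$, a *reduced action* $\varphi$ is an ordinary action, with its cost $c(i,\varphi)$ and intensities $q_j(\varepsilon,i,\varphi)$. At an ergodic mode it is a policy $\varphi\in\mathbf F_i$, with

$$c(i,\varphi)=\mu_\varphi(c),\qquad q_j(\varepsilon,i,\varphi)=r_{ij}(\varepsilon)\mu_\varphi(k_j).$$

Here $\mu_\varphi(\ell)=\int\ell(x,\varphi(x))\,\mu_\varphi(dx)$. In both cases put

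$$L^\varphi u(i)=\sum_{j\ne i}q_j(\varepsilon,i,\varphi)\,(u(j)-u(i)).\tag{9}$$

A *feedback* $f$ assigns to each point mode a definable action $f(\varepsilon,i)$, and to each ergodic mode a fixed element of $\mathbf F_i$. It defines the Markov policy $a_n=f(\varepsilon_n,x_n)$. It also defines a cost vector $c_f$ and, by (9), an $m\times m$ matrix $L_f$, both depending on $\varepsilon$. Every stationary policy is a feedback.

A *forest* is a set of arcs $i\to j$ between modes, with no cycle and at most one arc leaving each mode. Following the arcs from $i$ leads to the *root* of $i$. Given $f$, the weight of a forest is the product of the intensities of its arcs. Let $W_l$ be the total weight of the forests with $l$ arcs, so that $W_0=1$ and $W_m=0$. When $W_l>0$, let $\Pi_l(i,j)$ be the fraction of $W_l$ carried by forests in which $j$ is the root of $i$. Also put $\lambda^{(l)}=W_{l+1}/W_l$. This is a rate, since $W_{l+1}\le W_1W_l$.

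Let $d=d(f)$ be the first index for which $\lambda^{(d)}$ is summable. With $\lambda^{(-1)}=1$, define

$$\varrho_f=\bar\Pi_d\,\bar c_f,\qquad \lambda_f=\lambda^{(d-1)},\qquad \varrho^*(i)=\inf_f\varrho_f(i).\tag{10}$$

THEOREM 4. *Under Assumptions 1 to 3, the following statements hold.*

(a) *$\|J_t^*-\varrho^*\|_w\to0$ as $t\to\infty$. For every fixed $t$ and $x$,*

$$J_t^*(x)=\lim_{N\to\infty}\ \inf_\pi E^\pi_{t,x}\,\varrho^*(x_N).\tag{11}$$

(b) *With $\alpha_n=1/(1+\lambda(\varepsilon_n))$,*

$$\lim_{\lambda\downarrow}\ \limsup_{n\to\infty}\big\|(1-\alpha_n)V_n^{\alpha_n}-\varrho^*\big\|_w=0.\tag{12}$$

(c) *Under every feedback $f$ the expected averages converge, and $\|J_t(f,\cdot)-\varrho_f\|_w\to0$. For each $\eta>0$ there is a single feedback with $\varrho_f\le\varrho^*+\eta$ in all modes. For each $(t,x)$, some policy that follows this feedback from a fixed time on has EAC at most $J_t^*(x)+2\eta$.*

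(d) *If the point modes have finite action sets, there is a stationary policy $f^*$ with $\varrho_{f^*}=\varrho^*$. If in addition $\varrho^*$ is constant, then $f^*$ is EAC optimal from every $(t,x)$.*

REMARK 5. Three classes of systems are covered.

(a) Take (1) under Assumptions 1–3 and 7 of [15], and let $G_n\to G_\infty$ uniformly on each set $\{(x,a):w(x)\le T\}$. Then $\mathbf X$ is one ergodic mode, by [15, Lemmas 9–11] and the continuity of translations in $L^1$. Here $\varrho^*=\varrho_\infty$ and $\lambda_f=1$. By Theorem 4 and Corollary 8 below, an optimal stationary policy of the limiting system is EAC and SPAC optimal for (1).

(b) Finitely many such systems may be coupled as in Assumption 3(b), the state being redrawn after each switch from a fixed law with finite $w$-moment. Take two modes with $r_{12}=r_{21}=\varepsilon$ and $\sum\varepsilon_n=\infty$. Then

$$\varrho^*=\min_{\varphi_1,\varphi_2}\frac{\mu_{\varphi_2}(k_1)\,\mu_{\varphi_1}(c)+\mu_{\varphi_1}(k_2)\,\mu_{\varphi_2}(c)}{\mu_{\varphi_2}(k_1)+\mu_{\varphi_1}(k_2)}.$$

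The optimal policy thus depends on transitions that are absent from the limiting system.

(c) With point modes only, the theorem covers every finite multichain model with $Q_n(j|i,a)\sim K_{ija}\,\varepsilon_n^{U_{ija}}$ for $j\ne i$, where $K_{ija},U_{ija}\ge0$. It also covers compact action sets on which the exponents vary continuously, as in the example of §1.

REMARK 6. The schedule enters (10) only through $d(f)$. Suppose that the point modes have finitely many actions and that all intensities are multiples of powers of $\varepsilon$. For stationary $f$, each nonzero $\lambda^{(l)}$ is then of order $\varepsilon^U$, with $U$ in a finite set determined by the model. Hence $\varrho^*$ and the choice of $f^*$ depend on the schedule only through which of finitely many series $\sum_n\varepsilon_n^U$ diverge. This is the controlled form of the criteria in [13, 21].

REMARK 7. Three of the restrictions cannot simply be dropped.

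(a) *Finite action sets in Theorem 4(d).* In the example of §1, no stationary policy attains the value $p$.

(b) *Monotonicity of the schedule.* In the same example allow only $a\in\{1,3\}$. Let $\varepsilon_n=1/k$ for $n=2^k$, $k\ge1$, and $\varepsilon_n=2^{-n}$ otherwise. Using $a=3$ only at the times $2^k$ shows that $J_t^*\to1$ in the working state. The costs of the two stationary policies tend to $3$ and $4$.

(c) *Uniformity in $a$ in Assumption 2(c).* In (1) take $\mathbf X=\mathbb R$, $A(x)=[0,1]$, standard normal noise, $c=\min(x^2,1)$ and $G_n(x,a)=\min(1,|na-1|)$. Then $G_n\to1$ pointwise, but $a=1/n$ gives drift $0$. Hence $J_t^*=\varrho_n=Ec(\xi_0)<Ec(1+\xi_0)=\varrho_\infty$ for $n\ge1$. This example satisfies the hypotheses of [15] with $w=1$, so Theorem 4(b) of that paper also needs such a uniformity condition.

We next turn to sample paths.

COROLLARY 8. *Let Assumptions 1 to 3 hold, and fix $(t,x)$.*

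(a) *Under every policy, $\varrho^*(x_n)$ converges in $L^1$ to a random variable $Z$, and $J^0\ge Z$ a.s.*

(b) *Let $f$ be a feedback with $\varrho_f\le\varrho^*+\eta$, where $\eta\ge0$, and suppose that*

$$\sum_n n^{-1}\exp(-\kappa n\lambda_f(\varepsilon_n))<\infty\qquad\text{for all }\kappa>0.\tag{13}$$

*Under any policy that follows $f$ from a fixed time on, $S_N$ converges a.s. and $Z\le J^0\le Z+\eta$ a.s.*

When $\varrho^*$ is constant and $\eta=0$, this is SPAC optimality in the usual sense. If $\lambda_f$ has order $\varepsilon^U$ and $\varepsilon_n$ has order $n^{-p}$, then (13) holds unless $pU=1$. Some such condition is needed: for a two-state chain that switches with probability $1/n$, the occupation frequencies have a uniform limit law [9].

**4. Proofs.** Assumptions 1 to 3 are in force throughout. The letter $C$ denotes constants that depend only on the model. By (6), under every policy, both in $\mathcal M$ and in each frozen model,

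$$E[w(x_{n'})\,|\,\mathcal F_n]\le\beta^{n'-n}w(x_n)+\frac{2b}{1-\beta}\le Cw(x_n)\qquad(n'\ge n).\tag{14}$$

On an ergodic mode, (6) and Assumption 2(c) give $Q_\infty w\le\beta w+b$, so $\mu_\varphi(w)\le b/(1-\beta)$. After rescaling $c$, we may therefore assume that all reduced costs $c(i,\varphi)$ lie in $[0,1]$.

By the Cauchy–Schwarz inequality, (7) remains true when $w,R_0,\theta$ are replaced by $\sqrt w,\sqrt{2R_0},\sqrt\theta$. Moreover, $Q_\infty\sqrt w$ is continuous in $a$, by Assumption 2(a) and uniform integrability. Hence [14, Theorems 8.3.6 and 10.3.1] apply with weight $\sqrt w$ and give the following fact.

(F) *On an ergodic mode $\mathbf X_i$, let the measurable cost $\ell=O(\sqrt w)$ be bounded below and l.s.c. in $a$. Then each discounted problem for $(Q_\infty,\ell)$ has an optimal stationary policy, and its value satisfies the optimality equation. Moreover, $\inf_{\varphi\in\mathbf F_i}\mu_\varphi(\ell)$ is attained.*

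The first two lemmas transfer inequalities from the finite set of modes to $\mathcal M$.

LEMMA 9. *Let $\mathbf X_i$ be an ergodic mode, let $0<\zeta\le1$, and let $\ell$ be a measurable cost on $\mathbf X_i$ with $|\ell|\le C_0\sqrt w$. Suppose that either*

(I) *$\ell$ is bounded below and l.s.c. in $a$, and $\mu_\varphi(\ell)\ge\zeta$ for all $\varphi\in\mathbf F_i$; or*

(II) *$\mu_\varphi(\ell)\ge\zeta$ for one given $\varphi$.*

*Then there are $\gamma>0$ and a measurable function $H$, vanishing outside $\mathbf X_i$, such that $Q_nH\ge0$ outside $\mathbf X_i$ and, for large $n$,*

$$\ell+Q_nH-H\ge\gamma w\qquad\text{on }\mathbf X_i.\tag{15}$$

*In case* (I) *this holds for all actions, and in case* (II) *for $a=\varphi(x)$. The norm $\|H\|_w$ has a bound depending only on $C_0$ and the model.*

*Proof.* In case (I), let $V$ be the optimal $\alpha$-discounted cost for $(Q_\infty,\ell)$ and let $\varphi$ be an optimal stationary policy. In case (II), let $V$ be the discounted cost of the given $\varphi$. Put $h=V-\mu_\varphi(\ell)/(1-\alpha)$. Geometric ergodicity with weight $\sqrt w$ gives $|h|\le C_1\sqrt w$, with $C_1$ depending only on $C_0$ and the model.

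For the actions in question, $\ell+\alpha Q_\infty h-h\ge\zeta$. Hence

$$\ell+Q_\infty h-h\ge\zeta-(1-\alpha)C_1(1+b)w.$$

By Cauchy–Schwarz,

$$\Big|\int_{\mathbf X_i}h\,d(Q_n-Q_\infty)\Big|\le C_1\big(2(1+b)\,w\,\|Q_n-Q_\infty\|_{TV}\big)^{1/2}.$$

Considering separately $w\le T$ and $w>T$, we see from Assumption 2(c) that this is $o(1)w$ uniformly.

On $\mathbf X_i$ set $H=h-(\zeta/b)w+(C_1+1)b$. Then $H\ge(C_1+1)(b-w)$ there, so the second inequality in (6) gives $Q_nH\ge0$ outside $\mathbf X_i$. The probability of leaving $\mathbf X_i$ tends to zero uniformly. The first inequality in (6) therefore gives

$$\ell+Q_nH-H\ge\big[(1-\beta)\zeta/b-(1-\alpha)C_1(1+b)-o(1)\big]w.$$

Choosing $\alpha$ close to $1$ proves (15). ∎

For $0<\delta\le1$, choose in each ergodic mode a finite subset of $\mathbf F_i$ with the following property. For every $\varphi'\in\mathbf F_i$ it contains some $\varphi$ with

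$$|\mu_{\varphi'}(c)-\mu_\varphi(c)|\le\delta,\qquad e^{-\delta}\le\mu_{\varphi'}(k_j)/\mu_\varphi(k_j)\le e^\delta\quad(j\ne i).$$

Let $\mathcal R^\delta$ be the reduced model on $\{1,\ldots,m\}$ that has these actions at the ergodic modes and all actions at the point modes. Its data are definable.

LEMMA 10. *Let $0<\delta\le1$ and $\sigma\in\{-1,0,1\}$. Let $\lambda$ be a rate, and let $u,g$ be definable functions of $\varepsilon$ with values in $[-1,1]^m$. Suppose that, for all $i$,*

$$L^\varphi u(i)+\lambda\,(\sigma c(i,\varphi)-g(i))\ge0,\tag{16}$$

*where either* (I) *$\sigma\ge0$ and $\varphi$ ranges over all actions of $\mathcal R^\delta$, or* (II) *$\varphi$ is prescribed by a given feedback $f$. Then there are measurable functions $\Phi_n$ with*

$$\sum_n\|\Phi_{n+1}-\Phi_n\|_w<\infty,\qquad\limsup_n\|\Phi_n-\bar u\|_w\le C(\delta+\bar\lambda),\tag{17}$$

*such that, for large $n$,*

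$$Q_n\Phi_n-\Phi_n+\lambda_n(\sigma c-\bar g+C\delta)\ge0.\tag{18}$$

*This holds for all actions in case* (I)*, and for those of $f$ in case* (II)*. Consequently there is $t_0$ such that, under every policy in case* (I) *and under $f$ in case* (II)*, for $t_0\le N\le N'$,*

$$E\Big[\bar u(x_{N'})-\bar u(x_N)+\sum_{n=N}^{N'-1}\lambda_n\big(\sigma c_n-\bar g(x_n)+C\delta\big)\,\Big|\,\mathcal F_N\Big]\ge-C(\delta+\bar\lambda)\,w(x_N).\tag{19}$$

*Proof.* We first make (16) insensitive to relative errors in the intensities. Apply to $u$ the convex, piecewise linear transformation

$$\tilde u(i)=\int_0^{u(i)}\exp\big(4\delta\,\#\{j:u(j)\le z\}\big)\,dz.$$

Then $\tilde u$ is definable and $|\tilde u-u|\le C\delta$. Fix $i$, and write

$$\Delta_j=\tilde u(j)-\tilde u(i),\qquad \chi=\exp\big(4\delta\,\#\{j:u(j)<u(i)\}+2\delta\big).$$

The integrand is at most $\chi e^{-2\delta}$ to the left of $u(i)$, and at least $\chi e^{2\delta}$ to its right. Thus $\omega\Delta_j\ge\chi\,(u(j)-u(i))$ for all $\omega\in[e^{-2\delta},e^{2\delta}]$. Since $1\le\chi\le1+C\delta$, it follows from (16) that

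$$\sum_{j\ne i}q_j'\Delta_j+\lambda\,(\sigma c(i,\varphi)-\bar g(i)+C_2\delta)\ge0\tag{20}$$

whenever each $q'_j$ is within a factor $e^{2\delta}$ of $q_j(\varepsilon,i,\varphi)$. Here $C_2$ depends only on $m$. Put $\eta=(C_2+2)\delta$.

For an ergodic mode $i$, let $B_i=\lambda+\sum_{j\ne i}r_{ij}|\Delta_j|$, so that $\bar B_i=\bar\lambda$. If $B_i=0$, put $H_i=0$. Otherwise let $\tau_0$ and $\tau_j$ be the limits of $\lambda/B_i$ and $r_{ij}\Delta_j/B_i$. They satisfy $\tau_0+\sum_j|\tau_j|=1$. Define

$$\ell=\tau_0(\sigma c-\bar g(i)+\eta)+\sum_{j\ne i}\tau_jk_j.$$

In case (I), take any $\varphi'\in\mathbf F_i$ and its approximation $\varphi$ in $\mathcal R^\delta$. In case (II), let $\varphi'=\varphi$ be the policy prescribed by $f$. Use (20) with $q_j'=r_{ij}\,\mu_{\varphi'}(k_j)\,e^{-\delta\operatorname{sgn}\tau_j}$, divide by $B_i$, and let $\varepsilon\to0$. This gives

$$\mu_{\varphi'}(\ell)\ge\tau_0\delta+(1-e^{-\delta})\sum_j|\tau_j|\inf k_j>0.$$

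Lemma 9 now supplies a function $H_i$ with $\|H_i\|_w\le C$.

Set $\Phi_n=\tilde u_n+\sum_iB_i(\varepsilon_n)H_i$, summing over the ergodic modes. Then (17) holds. To check (18) on $\mathbf X_i$, discard the nonnegative terms containing $Q_nH_j$, $j\ne i$. At a point mode, (18) then follows from (20) and (8). On an ergodic mode, what remains is

$$B_i(\varepsilon_n)\,[\ell+Q_nH_i-H_i+o(1)w],$$

which is nonnegative by (15). If $B_i=0$, what remains is zero. Finally, (19) follows by summing (18) along the process and using (14) and (17). ∎

The next lemma says that a definable function cannot distinguish the two sides of the threshold of summability. Let $F(\varepsilon,s)$ be bounded and definable on $(0,1]^2$, and put $F(\varepsilon,0)=\lim_{s\downarrow0}F(\varepsilon,s)$. For a rate $\lambda\le1$, write $F(\lambda)$ for the function $\varepsilon\mapsto F(\varepsilon,\lambda(\varepsilon))$, and $F[\lambda]$ for its limit as $\varepsilon\to0$.

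LEMMA 11. *The limits $\lim_{\lambda\downarrow}F[\lambda]$ and $\lim_{\nu\uparrow}F[\nu]$ exist and are equal.*

We denote their common value by $F^*$.

*Proof.* Given $\eta>0$, partition the range of $F$ into finitely many intervals of length at most $\eta$, and apply cell decomposition to their preimages. For small $\varepsilon$ this gives definable functions $0=b_0<b_1<\dots<b_p=1$ such that $F$ oscillates by at most $\eta$ on each band $\{b_j(\varepsilon)<s<b_{j+1}(\varepsilon)\}$.

For exactly one $j$, the rate $b_j$ is summable and $b_{j+1}$ is divergent. The corresponding band contains the graph of every divergent $\lambda\le b_{j+1}/2$ and of every nonzero summable $\nu\ge2b_j$. The case $\nu=b_j=0$ is covered by the definition of $F(\varepsilon,0)$. All these values $F[\lambda]$ and $F[\nu]$ therefore lie within $\eta$ of each other. ∎

For a feedback $f$ and $s>0$, the matrix $R_f(s)=s(sI-L_f)^{-1}$ is stochastic, and

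$$L_fR_f(s)=R_f(s)L_f=s\,(R_f(s)-I).\tag{21}$$

Put $v_f(s)=R_f(s)c_f$.

LEMMA 12. *For every feedback $f$ we have $\varrho_f=v_f^*$. The limit $J_t(f,x)=\lim_NE^f_{t,x}S_N$ exists and lies in $[0,1]$, and $\|J_t(f,\cdot)-\varrho_f\|_w\to0$.*

*Proof.* The forest identity [7, Proposition 4] states that

$$L_f\Pi_l=\lambda^{(l)}(\Pi_{l+1}-I).\tag{22}$$

If $W_{l+1}=0$, the right side is zero and we put $\Pi_{l+1}=I$. With $\Pi_{-1}=0$, the identity also holds for $l=-1$. Multiply the cases $l=d-1$ and $l=d$ by $R_f(s)$ on the left and by $c_f$ on the right. By (21),

$$|v_f(s)-\Pi_dc_f|\le s/\lambda^{(d-1)}+\lambda^{(d)}/s.$$

Together with (5), this gives $v_f^*=\varrho_f$.

Start the process at $(t,x)$, and let the row vector $p_n$ be the law of the mode of $x_n$. Suppose that $\lambda=\lambda^{(l)}$ has $\bar\lambda=0$. Apply (19) with $\sigma=0$ to each column of (22), with both signs. For every $\delta$ and all $N'\ge N\ge\max(t,t_0)$, we obtain

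$$\Big|(p_{N'}-p_N)\bar\Pi_l-\sum_{n=N}^{N'-1}\lambda_n\,p_n(\bar\Pi_{l+1}-I)\Big|\le C\delta\Big(w(x)+\sum_{n=N}^{N'-1}\lambda_n\Big).\tag{23}$$

By (8), the matrix $P=I+\bar L_f$ is stochastic and $p_{n+1}=p_nP+o(1)$. For $D=m!$, the powers $P^{kD}$ converge as $k\to\infty$. For each fixed $k$,

$$p_{n+D}-p_n=p_{n-kD}\,(P^{(k+1)D}-P^{kD})+o(1).$$

Hence $p_{n+D}-p_n\to0$. The averages $\hat p_n=(p_n+\dots+p_{n+D-1})/D$ therefore satisfy $\hat p_n\bar L_f\to0$.

We prove by induction that

$$\hat p_n(\bar\Pi_l-I)\to0\qquad(l=0,\ldots,d).\tag{24}$$

This is trivial for $l=0$. Assume it for some $l<d$, and put $\lambda=\lambda^{(l)}$ and $\Lambda=\bar\Pi_{l+1}-I$. If $\bar\lambda>0$, then (22) gives $\hat p_n\Lambda=\hat p_n\bar L_f\bar\Pi_l/\bar\lambda\to0$.

If $\bar\lambda=0$, average (23) over $D$ consecutive shifts of $(N,N')$. Since $\lambda_n$ is eventually nonincreasing, shifting the weights causes an error $O(\lambda_N)$. Using the induction hypothesis, and since $\delta$ is arbitrary, we get

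$$\hat p_{N'}=\hat p_N+\sum_{n=N}^{N'-1}\lambda_n\hat p_n\Lambda+o(1)\qquad(N\to\infty).$$

The error is uniform as long as $T=\sum_{n=N}^{N'-1}\lambda_n$ stays bounded. This is an Euler scheme with vanishing steps, so Gronwall's inequality gives $\hat p_{N'}=\hat p_Ne^{T\Lambda}+o(1)$.

Fix $T_0$. As $\lambda$ is divergent, for each large $N'$ we can choose $N$ with $T\in[T_0,T_0+1]$, and $N\to\infty$ with $N'$. Since $\Lambda$ generates a finite continuous-time Markov chain, $e^{T\Lambda}\Lambda\to0$ as $T\to\infty$. Letting $T_0\to\infty$ gives $\hat p_n\Lambda\to0$, which proves (24).

For $l=d$ the rate in (23) is summable, so $p_n\bar\Pi_d$ is a Cauchy sequence. By (24), its limit $p$ is also the limit of $\hat p_n$. Taking $N=t$ in (23) shows that $|p-\bar\Pi_d(i,\cdot)|\le C\delta w(x)$ for all $x\in\mathbf X_i$, once $t$ is large.

Finally, apply (19) with $u=0$, $\lambda=1$, $\sigma=\pm1$ and $g=\sigma c_f$. It shows that the Cesàro means of $E[c_n-\bar c_f(x_n)]$ tend to zero. Thus $ES_N\to p\,\bar c_f$, and the lemma follows. ∎

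We now consider the discounted problem for $\mathcal R^\delta$. For $s>0$, the equation

$$\min_\varphi\big[L^\varphi v(i)+s\,(c(i,\varphi)-v(i))\big]=0\qquad(i=1,\ldots,m)\tag{25}$$

has a unique solution $v=v(\varepsilon,s)$, and it lies in $[0,1]^m$. Indeed, the intensities are bounded, so uniformization turns (25) into an ordinary discounted optimality equation. The solution is definable, and (25) persists at $s=0$. Put $\varrho^\delta=v^*$.

LEMMA 13. *For each $\delta$ there is $t_0$ such that, for every policy $\pi$, every $(t,x)$ and all $N'\ge N\ge\max(t,t_0)$,*

$$E[\varrho^\delta(x_{N'})\,|\,\mathcal F_N]\ge\varrho^\delta(x_N)-C\delta w(x_N),\tag{26}$$

$$J_t(\pi,x)\ge E^\pi_{t,x}\varrho^\delta(x_N)-C\delta w(x).\tag{27}$$

*Proof.* By Lemma 11, choose a summable $\nu$ and a divergent $\lambda$ such that $v[\nu]$ and $v[\lambda]$ are within $\delta$ of $\varrho^\delta$. We may take $\lambda_n$ eventually nonincreasing. This is automatic if $\bar\lambda=0$, and otherwise we use a smaller constant rate.

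By (25), $L^\varphi v(\nu)+\nu\ge0$ for all actions. Apply (19) with rate $\nu$, $u=v(\nu)$, $\sigma=0$ and $g=-1$. Since the tails of $\sum\nu_n$ tend to zero, we obtain (26).

Next apply (19) with rate $\lambda$, $u=g=v(\lambda)$ and $\sigma=1$. Together with (26) and (14), it gives

$$\sum_{n=N}^{N'-1}\lambda_n(Ec_n-y)\ge-Cw(x)\quad\text{for all }N',\qquad y=E\varrho^\delta(x_N)-C\delta w(x).$$

Suppose that $J_t(\pi,x)<y-\kappa$ for some $\kappa>0$. Then the partial sums of $Ec_n-y+\kappa$ are bounded above. By summation by parts, so are those of $\lambda_n(Ec_n-y+\kappa)$. Since $\sum\lambda_n=\infty$, this contradicts the last display. ∎

It remains to approach this lower bound by a feedback. With compact action sets, a discounted optimal feedback need not do so. One that is optimal for a summable rate may leave a bad mode too slowly. One that is optimal for a divergent rate may run a non-summable risk. We patch several feedbacks together.

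LEMMA 14. *For each $\delta$ and $\eta>0$ there is a feedback $f$ with $\varrho_f\le\varrho^\delta+7\eta$.*

*Proof.* All feedbacks in this proof use actions of $\mathcal R^\delta$. Any definable choice of such actions gives a feedback, because a definable function with finitely many values is constant near $0$. Let $\psi(i)$ be the infimum of $\varrho_f(i)$ over these feedbacks.

*Step 1.* Choose a minimizer $f_s$ in (25), definable in $(\varepsilon,s)$, and put $M(\varepsilon,s)=R_{f_s}(s)$. Then

$$Mc_{f_s}=v,\qquad ML_{f_s}=s(M-I).$$

By compactness and continuity in the action, these identities also hold for the limits at $s=0$.

Let $\nu$ be summable and $f=f_\nu$. For every divergent $\lambda$, (21) gives

$$M(\nu)R_f(\lambda)=M(\nu)+(\nu/\lambda)\,(M(\nu)-I)\,R_f(\lambda).$$

Hence $M[\nu]\,v_f[\lambda]=v[\nu]$. Letting $\lambda$ decrease, we get $M[\nu]\psi\le M[\nu]\varrho_f=v[\nu]$. Letting $\nu$ increase, we get $M^*\psi\le\varrho^\delta$.

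By Lemma 11, $M^*$ is also a limit along *divergent* rates. So there is a divergent $\lambda'$ such that $u^0=M(\lambda')\psi$ and $f^0=f_{\lambda'}$ satisfy

$$\bar u^0\le\varrho^\delta+\eta,\qquad L_{f^0}u^0=\lambda'(u^0-\psi).\tag{28}$$

*Step 2.* For $l=1,\ldots,m$, choose $f^l$ with $\varrho_{f^l}(l)\le\psi(l)+\eta$. Choose a summable $\nu$ and a divergent $\lambda\le\eta\lambda'$ such that $v_{f^l}[\nu]$ and $v_{f^l}[\lambda]$ are within $\eta$ of $\varrho_{f^l}$ for all $l\ge1$. Put

$$y^0=u^0,\qquad y^l=v_{f^l}(\lambda),\qquad u^l=v_{f^l}(\nu)-\gamma_l\quad(l\ge1).$$

The constants $\gamma_l\in(3\eta,4\eta)$ are chosen so that, for each $i$, the numbers $\bar u^0(i),\ldots,\bar u^m(i)$ are distinct. Let $\kappa>0$ be smaller than all the gaps between them, and let $l(i)$ be the index of the smallest one. Define $f$, $u$ and $y$ at mode $i$ to be $f^{l(i)}$, $u^{l(i)}$ and $y^{l(i)}$. Then

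$$\bar u\le\varrho^\delta+\eta,\qquad\bar y\le\bar u+6\eta.\tag{29}$$

We claim that, for $l=l(i)$,

$$L_fu^l(i)\le\nu,\qquad L_fy^l(i)+\lambda\,(c_f(i)-y(i))\le0.\tag{30}$$

For $l\ge1$ this follows from (21). If $l=0$, then $\bar u^0(i)<\bar u^i(i)<\psi(i)-\eta$. By (28), $L_fu^0(i)\le-\eta\lambda'\le-\lambda$, which gives both inequalities.

*Step 3.* Let $z(i)$ be the total intensity, under $f$, of the transitions from $i$ to modes $j$ with $l(j)\ne l(i)$. At such modes, $u(j)\le u^{l(i)}(j)-\kappa$ and $y(j)\le y^{l(i)}(j)+1$. Thus (30) gives

$$L_fu\le\nu-\kappa z,\qquad L_fy+\lambda(c_f-y)\le z.$$

In particular,

$$L_fu\le\nu,\qquad L_f(y+u/\kappa)+\lambda(c_f-y)\le\nu/\kappa.$$

Multiply by $R_f(s)$, where $s$ is a divergent rate. By (21),

$$R_f(s)u\le u+\nu/s,\qquad v_f(s)\le R_f(s)y+C'(s+\nu)/\lambda,$$

with $C'$ independent of $s$. Let $\varepsilon\to0$, and then let $s$ decrease. By (5), (29) and Lemma 12, $\varrho_f\le\varrho^\delta+7\eta$. ∎

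*Proof of Theorem 4.* Lemma 14 gives $\varrho^*\le\varrho^\delta$. Now use (27) with $\pi=f$ and $N=t$, at one fixed state of each mode, and let $t\to\infty$. By Lemma 12, $\varrho_f\ge\varrho^\delta-C\delta$ for every feedback $f$. Hence

$$\varrho^*\le\varrho^\delta\le\varrho^*+C\delta.\tag{31}$$

(a) and (c). The first assertion of (c) is Lemma 12. By Lemma 14 and (31), for each $\eta>0$ there is $f$ with $\varrho_f\le\varrho^*+\eta$.

Follow any policy $\pi$ until time $N$, and $f$ afterwards. By dominated convergence, Lemma 12 and (14), the resulting EAC is

$$E^\pi_{t,x}J_N(f,x_N)\le E^\pi_{t,x}\varrho^*(x_N)+\eta+o(1)w(x).$$

In the other direction, (27) and (31) give

$$J_t(\pi,x)\ge E^\pi_{t,x}\varrho^*(x_N)-o(1)w(x).$$

In both inequalities $o(1)\to0$ as $N\to\infty$, uniformly in $\pi$, $x$ and $t\le N$. They prove (11) and the last assertion of (c). The case $t=N$ gives $\|J_t^*-\varrho^*\|_w\to0$.

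(b) Fix $\delta$ and a divergent $\lambda\le1$. Apply Lemma 10(I) with $u=g=v(\lambda)$ and $\sigma=1$. Inequality (18) can be written as

$$\Phi_n\le(1-\alpha_n)\,(c+\Phi_n-v[\lambda]+C\delta)+\alpha_nQ_n\Phi_n.$$

Iterate it in the frozen model $\mathcal M_n$. By (14) and (17), for large $n$,

$$(1-\alpha_n)V_n^{\alpha_n}\ge v[\lambda]-C(\delta+\bar\lambda)w.$$

Next apply Lemma 10(II) to the minimizing feedback $f_\lambda$ of (25), with $u=g=-v(\lambda)$ and $\sigma=-1$. The same iteration, under the stationary policy $f_\lambda(\varepsilon_n,\cdot)$, gives

$$(1-\alpha_n)V_n^{\alpha_n}\le v[\lambda]+C(\delta+\bar\lambda)w.$$

As $\lambda$ decreases, $v[\lambda]\to\varrho^\delta$ and $\bar\lambda\to0$. Since $\delta$ is arbitrary, (31) gives (12).

(d) Every feedback now agrees with a stationary policy for small $\varepsilon$. By (c), there is a sequence of stationary policies along which $\varrho_f\to\varrho^*$. Pass to a subsequence on which the actions at the point modes are constant, and fix those actions.

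For an ergodic mode $i$, let $\mathcal E_i$ be the bounded set of vectors $z_i=(\mu_\varphi(c),(\mu_\varphi(k_j))_{j\ne i})$, $\varphi\in\mathbf F_i$. Along a further subsequence these vectors converge to points $z_i^*$ in the closures of the $\mathcal E_i$.

The weight of a forest $F$ has the form $\omega_F(\varepsilon)P_F(z)$. Here $P_F(z)$ is the product of the coordinates $\mu_\varphi(k_j)$ that correspond to its arcs leaving ergodic modes. These coordinates lie between positive constants, so $d(f)=d$ does not depend on $z$. Let $\omega_F^*$ be the limit of $\omega_F/\sum_{F'}\omega_{F'}$, where $F$ and $F'$ range over the forests with $d$ arcs. Define

$$\Psi(z)=\sum_F\omega_F^*P_F(z)\sum_{j=1}^m\big[c_f(\text{root of }j\text{ in }F)-\varrho^*(j)\big].$$

By (10), $\Psi(z)$ is $\sum_j(\varrho_f(j)-\varrho^*(j))$ times a factor lying between positive constants. Thus $\Psi\ge0$ on the product of the closures, and $\Psi(z^*)=0$.

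In each forest, mode $i$ is either a root or the tail of exactly one arc. Hence $\Psi$ is affine in $z_i$, with a nonnegative coefficient of $\mu_\varphi(c)$. When the other vectors are fixed, $\Psi$ therefore equals $\mu_\varphi(\ell)$ for a cost $\ell$ to which (F) applies. So $z_i^*$ can be replaced by a point of $\mathcal E_i$ while keeping $\Psi=0$. Doing this for one mode after another gives a stationary $f^*$ with $\varrho_{f^*}=\varrho^*$.

If $\varrho^*$ is constant, then $J_t^*=\varrho^*$ by (11). Also $J_t(f^*,x)=E^{f^*}_{t,x}J_N(f^*,x_N)$ for all $N\ge t$, and this tends to $\varrho^*$. ∎

*Proof of Corollary 8.* By (6) and Jensen's inequality, $Q_nw^{3/4}\le\beta^{3/4}w^{3/4}+C$. By (14), the martingale differences associated with $w(x_n)^{3/4}$ are bounded in $L^{4/3}$. The martingale strong law therefore gives, under every policy,

$$\limsup_N\frac1N\sum_{n=t}^{N-1}w(x_n)^{3/4}\le C\qquad\text{a.s.}\tag{32}$$

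In particular, $J^0$ is bounded a.s.

(a) Put $Z_n=\varrho^*(x_n)\in[0,1]$. By (26) and (31), $E[Z_{n'}-Z_n\,|\,\mathcal F_n]\ge-o(1)w(x_n)$, uniformly in $n'\ge n$. Hence

$$E(Z_{n'}-Z_n)^2\le EZ_{n'}^2-EZ_n^2+o(1).$$

It follows first that $EZ_n^2$ converges, and then that $Z_n$ converges in $L^2$ to some $Z$.

The conditional second moments of $S_N$ given $\mathcal F_n$ are bounded in $N$. Fatou's lemma for uniformly integrable variables and Theorem 4(a) give

$$E[J^0\,|\,\mathcal F_n]\ge\limsup_NE[S_N\,|\,\mathcal F_n]\ge Z_n-o(1)w(x_n).$$

Letting $n\to\infty$ in $L^1$ yields $J^0\ge Z$.

(b) Once $f$ is being followed, $Y_n=J_n(f,x_n)$ is a bounded martingale. Let $Y$ be its a.s. limit. Lemma 12 gives $|Y_n-\varrho_f(x_n)|\le o(1)w(x_n)$, so $Y\le Z+\eta$. It remains to show that $S_N\to Y$ a.s.

Fix $\delta\in(0,1]$ and $T\ge1$, and write $\lambda=\lambda_f$. By (22), inequality (19) applies with $\sigma=\pm1$, $u=\sigma\Pi_{d-1}c_f$ and $g=\sigma\Pi_dc_f$. Sum by parts against the eventually monotone sequence $1/\lambda_n$. For large $N$ and any interval of integers $\mathcal I\subset[N,2N)$ with first point $s$, we get

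$$\Big|E\Big[\sum_{n\in\mathcal I}(c_n-\varrho_f(x_n))\,\Big|\,\mathcal F_s\Big]\Big|\le C\delta|\mathcal I|+Cw(x_s)/\lambda_{2N}.\tag{33}$$

Let $N$ run over the powers of $2$. Let $B_N$ be the largest power of $2$ not exceeding $\min(\delta N\lambda_{2N},\sqrt N)$. Since $n\lambda_n\le8N\lambda_{2N}$ for $2N<n\le4N$ and large $N$, condition (13) implies that $\sum_Ne^{-\kappa B_N}<\infty$ for all $\kappa>0$. In particular, $B_N\to\infty$.

Divide $[N,2N)$ into $B_N$ equal intervals $\mathcal I_l$. Let $U_l$ be the average of $\min(c_n,T)-Y_n$ over $\mathcal I_l$. Let $\mathcal G_l$ be the history at the time $N/B_N$ steps before $\mathcal I_l$ begins.

By the Borel–Cantelli lemma, $w(x_n)\le n^2$ eventually, a.s. Since $N/B_N\ge\sqrt N$, (14) then gives $E[w(x_n)\,|\,\mathcal G_l]\le C$ for $n\in\mathcal I_l$ and large $N$. Moreover,

$$(c-T)^+\le CT^{-1/2}w^{3/4}.\tag{34}$$

Thus (33) shows that, a.s. for large $N$ and all $l$,

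$$|E[U_l\,|\,\mathcal G_l]|\le C(\delta+T^{-1/2}).$$

The variables $U_l-E[U_l\,|\,\mathcal G_l]$ are bounded martingale differences along even $l$, and also along odd $l$. By the maximal Azuma–Hoeffding inequality, the probability that one of their partial sums exceeds $\delta B_N$ in absolute value is at most $4e^{-\kappa B_N}$, where $\kappa>0$ depends on $\delta$ and $T$. A second use of Borel–Cantelli gives, a.s. for large $N$,

$$\max_{N\le N'\le2N}\Big|\sum_{n=N}^{N'-1}\big(\min(c_n,T)-Y_n\big)\Big|\le C(\delta+T^{-1/2})N.$$

Sum over the dyadic blocks, and remove the truncation by (32) and (34). We obtain $\limsup_N|S_N-Y|\le C(\delta+T^{-1/2})$ a.s. Letting $\delta\to0$ and $T\to\infty$ along sequences completes the proof. ∎

**References**

[1] S. Anily and A. Federgruen, *Ergodicity in parametric nonstationary Markov chains: an application to simulated annealing methods*, Oper. Res. 35 (1987), 867–874.

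[2] T. R. Bielecki and J. A. Filar, *Singularly perturbed Markov control problem: limiting average cost*, Ann. Oper. Res. 28 (1991), 153–168.

[3] T. R. Bielecki and Ł. Stettner, *Ergodic control of a singularly perturbed Markov process in discrete time with general state and compact action spaces*, Appl. Math. Optim. 38 (1998), 261–281.

[4] D. Blackwell, *Discrete dynamic programming*, Ann. Math. Statist. 33 (1962), 719–726.

[5] J. Bolte, S. Gaubert and G. Vigeral, *Definable zero-sum stochastic games*, Math. Oper. Res. 40 (2015), 171–191.

[6] X.-R. Cao, *Foundations of Average-Cost Nonhomogeneous Controlled Markov Chains*, Springer, Cham, 2021.

[7] P. Chebotarev and R. Agaev, *Forest matrices around the Laplacian matrix*, Linear Algebra Appl. 356 (2002), 253–274.

[8] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge Univ. Press, Cambridge, 1998.

[9] J. Engländer and S. Volkov, *Turning a coin over instead of tossing it*, J. Theoret. Probab. 31 (2018), 1097–1118.

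[10] E. A. Feinberg, *An ε-optimal control of a finite Markov chain with an average reward criterion*, Theory Probab. Appl. 25 (1980), 70–81.

[11] M. Freidlin and L. Koralov, *Metastable distributions of Markov chains with rare transitions*, J. Statist. Phys. 167 (2017), 1355–1375.

[12] N. Gantert, *Laws of large numbers for the annealing algorithm*, Stochastic Process. Appl. 35 (1990), 309–313.

[13] B. Hajek, *Cooling schedules for optimal annealing*, Math. Oper. Res. 13 (1988), 311–329.

[14] O. Hernández-Lerma and J. B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer, New York, 1999.

[15] N. Hilgert and O. Hernández-Lerma, *Limiting average cost control problems in a class of discrete-time stochastic systems*, Appl. Math. (Warsaw) 28 (2001), 111–123.

[16] A. D. Kara, M. Raginsky and S. Yüksel, *Robustness to incorrect models and data-driven learning in average-cost optimal stochastic control*, Automatica 139 (2022), 110179.

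[17] H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, Cambridge, MA, 1984.

[18] J.-F. Mertens and A. Neyman, *Stochastic games*, Internat. J. Game Theory 10 (1981), 53–66.

[19] E. Solan, *Continuity of the value of competitive Markov decision processes*, J. Theoret. Probab. 16 (2003), 831–845.

[20] Ł. Stettner, *Long run control of nonhomogeneous Markov processes*, arXiv:2506.15542, 2025.

[21] J. N. Tsitsiklis, *Markov chains with rare transitions and simulated annealing*, Math. Oper. Res. 14 (1989), 70–90.

[22] A. O. Wachs, I. E. Schochetman and R. L. Smith, *Average optimality in nonhomogeneous infinite horizon Markov decision processes*, Math. Oper. Res. 36 (2011), 147–164.

[23] A. J. Wilkie, *Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function*, J. Amer. Math. Soc. 9 (1996), 1051–1094.

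[24] Z. Zheng and X. Guo, *Zero-sum non-stationary stochastic games with the long-run average criterion*, Appl. Math. Optim. 90 (2024), art. 43.
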